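# Whose Clock? When Exogenous Latents Exist for Trace-Driven Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSim explains a trace by one exogenous latent per decision step. A network, however, runs on its own clock, and each decision determines how far that clock advances. We ask when such a system admits exogenous per-step latents at all, of any dimension and with any trace function.

We prove a de Finetti-type theorem. If two actions advance the clock by different integer amounts, such latents exist only if the traces are finitely dependent given a session-level variable. The range of dependence is explicit and is sharp for every pair of lengths. For a stationary link with chunk sizes 1 and $k$, we classify all exact models that satisfy a natural monotonicity condition: in each session, packet delivery times form either a random walk or a regular grid with independent jitter. We also bound the error of every per-step model from below. With sizes in ratio 4:1, the error in a long-run frequency can approach 25 percentage points, even with unlimited data and an arbitrarily slowly varying link. Weighting steps by their length restores the required invariance on slowly varying systems.

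## 1 Introduction

*Facilius inter philosophos quam inter horologia conveniet – Philosophers will agree sooner than clocks. (Seneca: Apocolocyntosis 2)*

A trace-driven simulator evaluates a new policy on conditions recorded under an old one. Alomar et al. [1] showed that the recording is biased by the policy that made it. Their simulator, CausalSim, writes the trace at step $t$ as $m_t=\mathcal F_{\rm trace}(a_t,u_t)$, where $a_t$ is the action and the latent $u_t$ is unaffected by the policy. It extracts the latents from a randomized control trial (RCT) and replays them step by step.

In video streaming a step is one chunk. Two policies reach their hundredth chunk at different moments, so they meet different network conditions even if neither affects the network. This alone does not refute the model. Its latents need no physical meaning, and a rich enough latent might absorb the difference in timing. We therefore ask:

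*If an environment is exogenous on its own clock, when is it also exogenous on the clock of decision steps?*

Existing guarantees [1, 2] assume that per-step latents exist and study their recovery. To our knowledge, their existence has not been characterized. Our findings are as follows.

1. **Two clocks force finite memory.** Given a session-level variable, traces more than $n$ steps apart must be independent, where $n$ depends only on the action lengths. If one length is a multiple of another, then $n=1$. No stationarity, rank or invertibility assumption is needed (Theorem 4.1).
2. **Exact models of a link can be classified.** With sizes 1 and $k$, invertibility forces each packet's delay to be a function of two neighboring independent variables (Theorem 4.2). Monotonicity leaves exactly two families of links (Theorem 4.3).
3. **The obstruction is quantitative.** Every per-step model mispredicts one of two explicit policies by an amount proportional to an autocovariance of the environment (Theorem 4.4).

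Section 5 gives a simple correction. The paper is theoretical and reports no experiments.

## 2 Motivation

### 2.1 An Example on a Plain Link

Suppose a link delivers half of its packets at throughput 1 and half at throughput 2, in very long alternating runs. Chunks are downloaded back to back, and chunk size has no effect on throughput. An RCT compares two policies. The first always requests size 1. The second requests size 4 after a fast chunk and size 1 after a slow one.

The first policy spends half of its steps in the fast state. The second crosses each fast run in a quarter as many steps, so only one fifth of its steps are fast.

Fit the rank-one model $m_t=c_{a_t}u_t$ with $c_1=1$. The analytical method of [1, Appendix A] equates the mean latent across policies:
$$\frac32=\frac45\cdot1+\frac15\cdot\frac2{c_4},\qquad\text{so}\qquad c_4=\frac47 .$$
It concludes that large chunks lose 43% of their throughput, when they lose none. The RCT equalized the links across policies, but the policies chose where to sample them.

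### 2.2 Could a Richer Latent Help?

Let $X_s$ be the time taken to deliver packet $s$, and allow chunks of one or two packets. Under the sizes $(1,1,1)$, the first and third download times are $(X_1,X_3)$. Under $(1,2,1)$ they are $(X_1,X_4)$.

In any per-step model, the second action affects neither the first trace nor the third. So the two pairs must have the same law, whatever the latents are. Section 4 works out the consequences of all such constraints.

## 3 Model and Problem Statement

### 3.1 Two Causal Models

There are finitely many actions, and action $a$ has a positive integer *length* $\ell(a)$. We choose units so that the lengths have greatest common divisor 1. All variables take values in standard Borel spaces.

**The environment's clock.** An *environment* is a random array $Y_s(a)$, $s\ge0$, independent of the policy and its randomness. It records the trace that action $a$ would produce if started at position $s$. The system evolves by
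$$T_0=0,\qquad m_t=Y_{T_{t-1}}(a_t),\qquad T_t=T_{t-1}+\ell(a_t).\tag{1}$$
A stationary environment is *totally ergodic* if every power of the shift in $s$ is ergodic.

Our main example is a *link*, given by positive delays $X_1,X_2,\dots$ between packet deliveries. An action is a chunk size $\ell$, and the trace is the download time
$$Y_s(\ell)=X_{s+1}+\dots+X_{s+\ell}.$$

**The step clock.** A *step model* is the trace equation of [1]:
$$m_t=F(a_t,u_t).\tag{2}$$
Here $F$ is any measurable function, and $(u_t)$ is any random sequence independent of the policy and its randomness. The latents may depend on one another arbitrarily. Extracting latents from logged sessions and replaying them by step index gives a step model.

### 3.2 Problem Formulation

A step model is *exact* if (1) and (2) give the traces the same law for every fixed action sequence. We want to know which environments have exact step models.

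This definition covers adaptive policies too. Let $P^{a_{1:H}}$ be the trace law under a fixed sequence. In either model, the log of a policy $\pi$ has law
$$\prod_{t\le H}\pi(a_t\mid a_{<t},m_{<t})\;P^{a_{1:H}}(dm_{1:H}).$$
An exact model therefore simulates every policy correctly. Conversely, a step model is exact if it reproduces the log of one policy that always gives every action positive probability.

If all lengths are equal, every environment has an exact step model, with $u_t$ a column of $Y$. From now on the lengths are not all equal.

## 4 Theoretical Insights

### 4.1 Two Clocks Force Finite Memory

A *word* $x$ is a finite action sequence, with $|x|$ steps and total length $\ell(x)$. Write $Y_s[x]$ for the traces obtained by playing $x$ from position $s$. Define
$$n=\min\{|v|:\ \ell(v)=\ell(w)\text{ for some word }w\text{ with }|w|>|v|\}.$$
For two coprime lengths $p<q$ we have $n=p$. If one length is a proper multiple of another, then $n=1$.

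The environment's clock cannot distinguish $v$ from $w$. The step clock cannot distinguish words with equally many steps. By alternating these two substitutions, we can stretch a gap of $n$ steps without bound while preserving the dependence across it.

**Theorem 4.1.** *Suppose an environment has an exact step model. Then there are positive integers $\lambda,s_0$ and a random variable $\Theta$, determined by the environment, such that the following hold conditionally on $\Theta$.*

1. ***(Finite memory)*** *For every fixed action sequence and every $t$, the traces $(m_1,\dots,m_t)$ are independent of $(m_{t+n+1},m_{t+n+2},\dots)$.*
2. ***(No drift)*** *For every word $y$, the law of $Y_s[y]$ has period $\lambda$ in $s\ge s_0$.*

*If the environment is stationary and totally ergodic, then $\Theta$ is constant. For any two coprime lengths, there is a stationary, totally ergodic link with an exact step model in which $m_t$ and $m_{t+n}$ are correlated.*

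The proof is in Appendix A. The variable $\Theta$ can describe permanent features of a session, such as its access technology. The theorem rules out, for example, a correlation that decays to zero without ever reaching it.

### 4.2 Which Links Have Recoverable Latents?

CausalSim also needs to recover $u_t$ from $(a_t,m_t)$. Call a step model *invertible* if every $F(a,\cdot)$ is injective.

In this subsection the link is stationary, the sizes are 1 and $k\ge2$, and $\delta=k-1$. The necessary conditions also apply to any larger menu containing sizes $\ell$ and $k\ell$, after grouping packets into blocks of $\ell$.

**Theorem 4.2.** *If the link has an exact invertible step model, then*
$$(X_t)_t\overset d=\big(\phi(\omega_{t-1},\omega_t)\big)_t$$
*for a measurable $\phi$ and variables $\omega_t$ that, given some $\Theta$, are independent with $\delta$-periodic laws. Conversely, every link of this form has an exact step model, which need not be invertible.*

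Call $F$ *monotone* if the latent ranges over a real interval, $F(1,\cdot)$ is continuous and strictly increasing, and $F(k,\cdot)-F(1,\cdot)$ is nondecreasing. In words, worse conditions delay a large chunk at least as much as a small one.

Let $J$ be the range of $F(1,\cdot)$, and define $g$ on the interval $J$ by
$$g(F(1,u))=F(k,u).$$
This is the simulator's rule for converting a small chunk's download time into a large one's. Monotonicity says that $g(y)-y$ is nondecreasing.

**Theorem 4.3.** *Fix a monotone $F$. Some latent process makes the step model exact if and only if $X_1\in J$ almost surely and the law of $X$ is a mixture of laws of the following two types.*

1. ***(Random walk)*** *The $X_t$ are independent with $\delta$-periodic laws, and $g(X_t)\overset d=X_t+\dots+X_{t+\delta}$ for all $t$.*
2. ***(Jitter)*** *$X_t=c+\zeta_t-\zeta_{t-1}$ for a constant $c$ and independent $\zeta_t$ with $\delta$-periodic laws, and $g(X_t)=X_t+\delta c$ almost surely.*

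Both theorems are proved in Appendix B, without moment or density assumptions.

If $g(y)-y$ is strictly increasing, the second type forces constant delays. The delays are then conditionally independent, and for $k=2$ they are exchangeable. In that case, a player who knows $\Theta$ learns nothing about the next chunk from recent throughput.

### 4.3 How Large Is the Error?

Failure of exactness would matter little if a close approximation always existed. The next result shows that it does not.

**Theorem 4.4.** *Consider a stationary, totally ergodic environment with an action $a$ of length $p$ and an action of length $q>Rp$, where $R\ge2$ is an integer. Choose a positive integer $L$ such that $q-p$ divides $(R-1)pL$. Put $V_i=Y_{ipL}(a)$, and for sets of traces $B,C$ put*
$$\kappa=\sum_{i=1}^{R-1}\operatorname{Cov}\big(1_B(V_0),1_C(V_i)\big).$$
*There are two deterministic policies with the following property. Let $e_N(\pi)$ be a step model's error in predicting the expected fraction of $m_1,m_{L+1},\dots,m_{NL+1}$ that lie in $C$ under policy $\pi$. Then every step model satisfies*
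$$\liminf_{N\to\infty}\ \max_\pi|e_N(\pi)|\ \ge\ \frac{2|\kappa|}{R+1},$$
*where the maximum is over the two policies.*

The proof is in Appendix C.

For example, let the delays follow a symmetric two-state Markov chain with switching probability $\varepsilon$. Take $p=1$, $q=4$ and $R=L=3$, and let $B=C$ be the slow state. The bound is
$$\tfrac18\big[(1-2\varepsilon)^3+(1-2\varepsilon)^6\big],$$
which tends to $1/4$ as $\varepsilon\to0$. Slower variation makes the bound larger.

### 4.4 Discussion

**When is rank one exact?** A rank-one model for throughput or download time has $g(y)=\gamma y$. This includes ordinary replay of per-chunk throughput. On a stationary link with finite mean, exactness forces $\gamma=k$. Then $X_1$ has the law of $(X_1+\dots+X_k)/k$, and equality in Jensen's inequality for the square root gives $X_1=\dots=X_k$. So a rank-one model can be exact precisely when capacity is constant within each session.

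**Can monotonicity be weakened?** It is not enough for $g$ to be increasing. Take $k=2$ and
$$X_t=20+\zeta_t-\zeta_{t-1}+\eta_t,$$
with $\zeta_t$ uniform on $\{0,10\}$, $\eta_t$ uniform on $[0,1]$, and all of them independent. Let $G$ be the quantile function of $\eta_1+\eta_2$. Set $g(20+j+y)=40+j+G(y)$ for $j\in\{-10,0,10\}$ and $y\in[0,1]$, and interpolate linearly. This increasing $g$ gives an exact model of an ergodic link of neither type.

**Is finite memory sufficient?** No. Appendix D gives a stationary environment with $n=1$ that satisfies both conclusions of Theorem 4.1 and has no exact step model. It even shows no carryover: the law of any set of traces depends only on the actions at those steps.

**Limitations.** Model (1) requires the action to determine the advance of the clock. On a link this means back-to-back downloads, with no idling at a full buffer. The results concern (2), so they do not constrain a trace function that may read the clock position. They also leave the load-balancing example of [1] untouched, since each of its steps consumes exactly one job.

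## 5 Algorithm: Using the Environment's Clock

Two changes to CausalSim address the mismatch.

1. Weight each sample by its length $T_t-T_{t-1}$ when enforcing policy invariance.
2. Store the extracted latents as a function of clock position, and let the target policy read them at its own positions.

The following bound justifies the first change. It allows real step lengths that depend on the latents, so the clock may be wall time.

**Proposition 5.1.** *Let $x(s)$ be a latent path and let $u_t=x(T_{t-1})$, where $0=T_0<\dots<T_H=\Lambda$ and every step has length at most $\tau$. Suppose $f\circ x$ has total variation $V$ and average $\bar f$ on $[0,\Lambda]$. Put $\Delta=\max_t|T_t-t\Lambda/H|$. Then*
$$\Big|\sum_t\frac{T_t-T_{t-1}}{\Lambda}f(u_t)-\bar f\Big|\le\frac{\tau V}{\Lambda},
\qquad
\Big|\frac1H\sum_tf(u_t)-\bar f\Big|\le\frac{(\tau+\Delta)V}{\Lambda}.$$

*Proof.* This is the argument of Koksma's inequality [7]. By integration by parts, each error is at most $V$ times the largest difference between the distribution function of the sampling positions and $s/\Lambda$. On $[T_{t-1},T_t)$, that function equals $T_t/\Lambda$ in the first case and $t/H$ in the second. ∎

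If sessions are cut at a common horizon $\Lambda$, then $\bar f$ does not depend on the policy. Weighted invariance thus becomes exact as the variation rate $V/\Lambda$ tends to zero. In §2.1 it gives $\frac32=\frac12+\frac12\cdot\frac2{c_4}$, and hence the correct answer $c_4=1$.

The second bound suggests why CausalSim can work well on Puffer without weights. Let each chunk hold $d$ seconds of video, let $b_t\le b_{\max}$ be the buffer level, and let $\Sigma_t$ be the accumulated startup and stall time. In wall time, $T_t=td-b_t+\Sigma_t$, so
$$\Delta\le b_{\max}+\Sigma_H.$$
A capped buffer keeps the two clocks close as long as stalls are limited.

## 6 Related Work

**Causal simulation.** CausalSim [1] and its successor [2] prove identifiability within the assumed model. Kono [4] treats a related multivariate instrumental-variable problem. The synthetic streaming environment of [1] draws capacity once per step, so it satisfies (2) by construction. Veritas [3] is the closest work on timing. It models bandwidth in wall time and notes that changing a bitrate changes later start times. We determine when an arbitrary per-step latent can absorb that effect. Replay by time is standard in emulators [5], and weighting by duration is the idea behind Palm inversion [6].

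**Probabilistic symmetries.** Ryll-Nardzewski [8] proved that a sequence whose subsequences all have the same law is conditionally i.i.d. Kallenberg [9] covers this theorem and its analogues for increments. Appendix A adapts their method of moving observations to infinity. Here only finitely many lengths are available, and a nontrivial range of dependence survives.

For $k=2$, the merging maps of Appendix B satisfy the relations of Thompson's monoid. Köstler, Krishnan and Wills [10] derive Markov structure from representations of that monoid. We obtain independent hidden states and then classify the additive case. Our hidden states form a time-reversed prediction process in the sense of Knight [11], and our maximum principle is in the spirit of Choquet and Deny [12].

**Finite dependence and hidden variables.** It is known that 1-dependent processes need not be two-block factors [13]. Appendix D combines the Popescu–Rohrlich box [14], Hardy's argument [15], and Fritz's device of letting outer parties supply the inputs [16].

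## 7 Concluding Remarks

Exogeneity depends on the choice of clock. A system that is exogenous on both its own clock and the step clock has finite memory within each session. On a link, invertible and monotone models restrict it much further. A simulation designer should therefore decide what advances the environment before extracting latents from it.

Two cases remain open. One is the classification of monotone models when neither size divides the other. The other is the analogue of Theorem 4.1 when the latent also affects the length of a step.

## Appendix A. Proof of Theorem 4.1

**Stretching a gap.** Play a word from position 0 and retain some of its traces. A *gap* is a run of steps whose traces are discarded. The joint law of the retained traces is unchanged if we replace a gap by:

- a word of the same length, by (1); or
- a word with the same number of steps, by (2) and exactness.

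Choose $v,w$ with $\ell(v)=\ell(w)$ and $|v|=n<|w|$. Fix a word $e$ with $|w|-n$ steps, and set $\lambda=\ell(e)$.

Let $z$ be a gap with $|z|\ge n$, and let $z'$ be any word with $|z|-n$ steps. The replacements $z\to vz'\to wz'\to ze$ are all allowed. So *appending $e$ to a gap of at least $n$ steps preserves the law*.

Since the lengths have greatest common divisor 1, there is an $s_0$ such that every integer $s\ge s_0$ is the length of a word with at least $n$ steps. So *any gap of length at least $s_0$ can be lengthened by $\lambda$*.

**The session variable.** For each word $y$, fix a countable generating $\pi$-system on its trace space. Consider all triples $(s,y,f)$, where $f$ is the indicator of a set in that system, and put
$$f_j=f(Y_{s+j\lambda}[y]),\qquad j\ge0.$$
For each triple, choose a subsequence of $(f_j)$ converging weakly in $L^2$, with limit $\bar f\in[0,1]$. Let $\Theta$ be the countable collection of these limits.

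**The key identity.** Let $x,z$ be words with $|z|\ge n$, and take a triple with $s=\ell(xz)$. We claim that
$$E\big[f_j\mid Y_0[x],\Theta\big]=\bar f\qquad\text{for all }j\ge0.\tag{3}$$

Let $\varphi$ be a bounded function of $Y_0[x]$. Take any $r$ further triples, with repetition allowed, and denote their sequences by $f^{(1)},\dots,f^{(r)}$. Fix $j$. For $j\ll j_1\ll\dots\ll j_r$, the blocks read by $f_j,f^{(1)}_{j_1},\dots,f^{(r)}_{j_r}$ occur in this order, separated by lengths at least $s_0$. They therefore lie on one action sequence beginning with $xze^j$. We have
$$E\Big[\varphi f_0\prod_if^{(i)}_{j_i}\Big]=E\Big[\varphi f_j\prod_if^{(i)}_{j_i}\Big].\tag{4}$$
Indeed, on the left we may append $e^j$ to the gap $z$. On the right we may lengthen the gap after $y$ by $j\lambda$. The two resulting configurations coincide.

In (4), send $j_r$ to infinity along its subsequence, then $j_{r-1}$, and so on. Each limit involves one factor while the others are fixed and bounded. Thus (4) holds with $\prod_i\bar f^{(i)}$ in place of the product.

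By the monotone class theorem, $E[f_j\mid Y_0[x],\Theta]$ does not depend on $j$. Taking the weak limit in $j$ gives (3), because $\bar f$ is a function of $\Theta$.

**Conclusions.** With $j=0$, identity (3) says that the conditional law of the block $y$ given $(Y_0[x],\Theta)$ depends only on $\Theta$. This proves part 1. Taking $x$ empty and $z$ of length $s\ge s_0$ proves part 2.

By part 2, for every triple the sequence $E[f_j\mid\Theta]$ is eventually constant in $j$, and hence eventually equals $\bar f$. In the stationary, totally ergodic case, the mean ergodic theorem then gives $\bar f=Ef_0$. So $\Theta$ is constant.

**Sharpness.** Let the lengths be coprime integers $p<q$. For $p\ge2$, let $\mathcal D$ be the set of the $p$ possible lengths of words with $p-1$ steps.

The action counts of two words of equal length differ by trading multiples of $p$ large actions for multiples of $q$ small ones. A word with $p-1$ steps permits no such trade. Hence $\ell(x)\in\mathcal D$ if and only if $|x|=p-1$.

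Let $(G_s)$ be a centered stationary Gaussian sequence with variance 1, covariance $1/(4p)$ at lags in $\mathcal D$, and covariance zero at all other nonzero lags. It exists because its spectral density is at least $1/2$. For $p=1$, take the $G_s$ independent. In both cases, the law of $(G_{T_t})_{t\ge0}$ is the same for every fixed action sequence.

Put $\zeta_s=\operatorname{sign}G_s$ and $X_s=3+\zeta_s-\zeta_{s-1}$. This link is stationary and finitely dependent, hence totally ergodic. Its traces are
$$m_t=3\ell(a_t)+\zeta_{T_t}-\zeta_{T_{t-1}},$$
so it has an exact model with $F(a,u)=3\ell(a)+u$. Finally,
$$\operatorname{Cov}(m_t,m_{t+p})=-\operatorname{Cov}(\zeta_{T_t},\zeta_{T_{t+p-1}})\ne0.\qquad∎$$

## Appendix B. Exact Models of a Link

Extend $X$ to a two-sided stationary sequence. Write
$$P_t=(X_t,X_{t-1},\dots),\qquad Z_t=(X_{t+1},X_{t+2},\dots).$$
We write $\mathcal L$ for a conditional law and use one standard fact.

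**Lemma B.1** ([9, Lemma 1.3]). *If $(\alpha,\beta)\overset d=(\alpha,\beta')$ and $\beta'$ is a measurable function of $\beta$, then $\mathcal L(\alpha\mid\beta)=\mathcal L(\alpha\mid\beta')$ almost surely.*

### B.1 Proof of Theorem 4.2

**Merging preserves the law.** In an invertible model, $g=F(k,\cdot)\circ F(1,\cdot)^{-1}$ is a Borel injection on the range $J$ of $F(1,\cdot)$. Exactness gives $X_1\in J$ and $X_1+\dots+X_k\in g(J)$ almost surely.

For a sequence $z$, let $M_jz$ replace the entries $z_j,\dots,z_{j+\delta}$ by the single entry $g^{-1}(z_j+\dots+z_{j+\delta})$. Compare the all-small action sequence with the one that is large only at step $j$. Exactness gives $M_jZ_0\overset d=Z_0$ for every $j$. Applying this to $Z_{t-j+1}$ and letting $j\to\infty$ yields
$$(P_t,M_1Z_t)\overset d=(P_t,Z_t).\tag{5}$$

**A hidden state at each cut.** Define
$$\xi_t=\mathcal L(P_t\mid Z_t)=\Pi(Z_t).$$
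By stationarity, one measurable map $\Pi$ serves for all $t$. By (5) and Lemma B.1,
$$\Pi(M_1Z_t)=\Pi(Z_t)\quad\text{almost surely}.\tag{6}$$

**The states are conditionally independent.** The pair $(\xi_t,Z_{t+1})$ is a function of $Z_t$. By (6), the same function evaluated at $M_1Z_t$ equals $(\xi_t,Z_{t+k})$. The two pairs therefore have the same law.

Write $\nu_t=\mathcal L(\xi_t\mid Z_{t+1})=N(Z_{t+1})$, again with one map $N$ for all $t$. Lemma B.1 gives
$$\nu_t=\mathcal L(\xi_t\mid Z_{t+k})=N(Z_{t+k})=\nu_{t+\delta}.$$
Hence $\Theta=(\nu_0,\dots,\nu_{\delta-1})$ is almost surely a function of every $Z_t$. Since $Z_{t+1}$ determines all later states, the $\xi_t$ are independent given $\Theta$, with laws $\nu_t$.

**Each delay depends on two states.** By definition, $P_t$ and $Z_t$ are independent given $\xi_t$. So $\xi_{t-1}=\mathcal L(P_{t-1}\mid X_t,Z_t)$ is a function of $(X_t,\xi_t)$. It follows that $(X_t,\xi_{t-1})$ is independent of $Z_t$ given $\xi_t$. Thus there is a fixed kernel $Q$, concentrated on $J$, such that
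$$\mathcal L(\xi_{t-1}\mid Z_t)=\nu_{t-1},\qquad \mathcal L(X_t\mid\xi_{t-1},Z_t)=Q(\xi_{t-1},\xi_t).$$

Apply these two formulas backwards in time. Given $\Theta$ and all the states, the $X_t$ are independent with laws $Q(\xi_{t-1},\xi_t)$. Realize $Q$ using independent uniform variables $\eta_t$, and set $\omega_t=(\xi_t,\eta_t)$. This proves the representation.

**Converse.** Under any sequence of sizes 1 and $k$, we have $T_t\equiv t\pmod\delta$. Let $u_t$ consist of $\omega_{t-1}$, $\omega_t$ and $\delta$ fresh variables that, given $\Theta$, are independent with the laws of $\omega_t,\dots,\omega_{t+\delta-1}$.

For size 1, output $\phi(\omega_{t-1},\omega_t)$. For size $k$, insert the fresh variables between $\omega_{t-1}$ and $\omega_t$, and sum $\phi$ over the $k$ consecutive pairs. Given $\Theta$, this has the law of the link's traces. ∎

We record one further consequence. The tuple $(\Theta,\xi_t,\xi_{t+1},g(X_{t+1}))$ is a function of $Z_t$, with $\Theta$ computed from $Z_{t+1}$. Evaluate that function at $M_1Z_t$, and use (6) and the periodicity of $\nu$. This gives
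$$\big(\Theta,\xi_t,\xi_{t+1},g(X_{t+1})\big)\overset d=\big(\Theta,\xi_t,\xi_{t+k},X_{t+1}+\dots+X_{t+k}\big).\tag{7}$$

### B.2 Proof of Theorem 4.3

A monotone model is invertible, so §B.1 applies. For necessity, condition throughout on a typical value of $\Theta$.

**A maximum principle.** Fix a residue class of $t$ modulo $\delta$, relabelled as $t=0$. Fix a bounded $\psi$ with $\int\psi\,d\nu_0=0$. For a state $\xi'$, define the signed measure
$$\mu_{\xi'}=\int\psi(\xi)\,Q(\xi,\xi')\,\nu_0(d\xi).$$
It is concentrated on $J$ and has total mass zero. Put
$$\Psi(y,\xi')=\max\big\{|\mu_{\xi'}((-\infty,y])|,\ |\mu_{\xi'}((-\infty,y))|\big\},
\qquad S(\xi')=\sup_y\Psi(y,\xi').$$
As a function of $y$, $\Psi$ is upper semicontinuous, vanishes outside $J$, and tends to zero at $\pm\infty$. The function $S$ is measurable, since the supremum may be taken over rational $y$.

Let $W=X_2+\dots+X_k$. Given $(\xi_1,W,\xi_k)$, the state $\xi_0$ has law $\nu_0$, and $X_1$ is then drawn from $Q(\xi_0,\xi_1)$. Since $g$ is strictly increasing, (7) gives
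$$\mu_{\xi_k}((-\infty,y])=E\big[\mu_{\xi_1}((-\infty,g(y)-W])\,\big|\,\xi_k\big],\qquad y\in J.$$
This comes from an equality of signed kernels. Outside one null set it therefore holds for all $y\in J$, and also for open half-lines. As $\xi_1$ and $\xi_k$ are independent,
$$\Psi(y,\xi_k)\le E\big[\Psi(g(y)-W,\xi_1)\mid\xi_k\big]\le E\,S(\xi_1).\tag{8}$$
So $S(\xi_k)\le E\,S(\xi_1)$. The two states have the same law, because $k=1+\delta$. Hence $S(\xi_1)$ is almost surely a constant $S_0$.

**Case 1: the constant is always zero.** Suppose $S_0=0$ for every residue class and every $\psi$. Use the centered indicators of a countable generating $\pi$-system. They show that $Q(\xi_{t-1},\xi_t)$ almost surely depends only on $\xi_t$, for each $t$. The $X_t$ are then independent with $\delta$-periodic laws. Together with (7), this is the first type.

**Case 2: some constant is positive.** The maximizers of $\Psi(\cdot,\xi')$ now form a nonempty compact subset of $J$, for $\nu_1$-almost every $\xi'$. Let $a(\xi')$ and $b(\xi')$ be its smallest and largest points. These are measurable, since the supremum of $\Psi$ over a closed half-line can be computed from its endpoint and its rational points.

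At $y=a(\xi_k)$ and at $y=b(\xi_k)$, equality holds throughout (8). So $g(y)-W$ almost surely maximizes $\Psi(\cdot,\xi_1)$. In particular,
$$a(\xi_1)\le g(a(\xi_k))-W,\qquad g(b(\xi_k))-W\le b(\xi_1).\tag{9}$$
Because $g(y)-y$ is nondecreasing,
$$b(\xi_1)-a(\xi_1)\ \ge\ g(b(\xi_k))-g(a(\xi_k))\ \ge\ b(\xi_k)-a(\xi_k).$$
The two ends have the same law, so they are almost surely equal. Both inequalities in (9) are then equalities, and
$$W=g(a(\xi_k))-a(\xi_1).$$

Given the states, $W$ is both a constant and a sum of independent variables. Each of $X_2,\dots,X_k$ is therefore determined by the states. These indices cover every residue modulo $\delta$, so $X_t=f(\xi_{t-1},\xi_t)$ for all $t$, for a measurable $f$.

**Separating the two states.** Equation (7) now says that
$$\sum_{i=t+1}^{t+k}f(\xi_{i-1},\xi_i)=g\big(f(\xi_t,\xi_{t+k})\big)\quad\text{almost surely}.$$
The right side does not involve $\xi_{t+1}$. Replacing that state by an independent copy $\xi'$ gives
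$$f(\xi_t,\xi_{t+1})+f(\xi_{t+1},\xi_{t+2})=f(\xi_t,\xi')+f(\xi',\xi_{t+2}).\tag{10}$$

By Fubini's theorem we can fix typical values of $\xi'$ and $\xi_{t+2}$. This shows that
$$f(\xi_t,\xi_{t+1})=\alpha_{t+1}(\xi_{t+1})-\beta_t(\xi_t)\quad\text{almost surely},$$
for measurable functions $\alpha_t,\beta_t$, which we may choose $\delta$-periodic in $t$.

Substituting into (10), we find that $\alpha_t-\beta_t$ takes the same value at two independent copies of $\xi_t$. It is therefore almost surely a constant $c_t$. Let $c$ be the average of $c_t$ over one period, and set
$$\zeta_t=\beta_t(\xi_t)+\sum_{i=1}^t(c_i-c),\qquad t\ge0.$$
These variables are independent with $\delta$-periodic laws, and $X_t=c+\zeta_t-\zeta_{t-1}$.

Finally, (7) gives $g(X_t)\overset d=X_t+\delta c$. Two nondecreasing functions of one random variable that have the same law agree almost surely. Thus $g(X_t)=X_t+\delta c$, and this is the second type.

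**Sufficiency.** Take $u_t=F(1,\cdot)^{-1}(X_t)$, so that the model outputs $X_t$ or $g(X_t)$ at step $t$. It is enough to check each component of the mixture. Recall that $T_t\equiv t\pmod\delta$.

In the first type, both the true and the simulated traces are independent, and their marginals match. In the second, the true trace is $c\,\ell(a_t)+\zeta_{T_t}-\zeta_{T_{t-1}}$, while the simulated trace is $c\,\ell(a_t)+\zeta_t-\zeta_{t-1}$. The two sequences have the same law. ∎

## Appendix C. Proof of Theorem 4.4

Put $j=(R-1)pL/(q-p)$. This is an integer, and $j\le L-1$ because $q>Rp$.

Divide the steps into cycles of $L$. Each cycle begins with the action $a$, which we call the *probe*. A *short* cycle continues with $a$ and has length $pL$. A *long* cycle uses the action of length $q$ in $j$ of its remaining steps, and has length $RpL$.

The policy $\pi_B$ plays a long cycle exactly when the probe starts at a multiple of $RpL$ and its trace lies in $B$. In each group $V_{Rr},\dots,V_{Rr+R-1}$, it probes the first entry. It probes the others if and only if the first lies outside $B$.

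Let $b=P(V_0\in B)$ and $c=P(V_0\in C)$. The expected number of probes per group is $D=1+(R-1)(1-b)$. The expected number that lie in $C$ is
$$c+\sum_{i=1}^{R-1}P(V_0\notin B,\ V_i\in C)=cD-\kappa.$$
By the ergodic theorem and bounded convergence, the expected fraction of probes in $C$ tends to $c-\kappa/D$.

For $\pi_{B^c}$ the corresponding limit is $c+\kappa/D'$, where $D'=1+(R-1)b$. Since $D+D'=R+1$, the two limits differ by
$$|\kappa|\Big(\frac1D+\frac1{D'}\Big)\ge\frac{4|\kappa|}{R+1}.$$

In a step model, the probe traces are $F(a,u_1),F(a,u_{L+1}),\dots$ under both policies. The model makes the same prediction for both, so it misses one of the true values by at least half their difference. ∎

## Appendix D. Finite Memory Is Not Sufficient

Let $\sigma_i,\eta_i$, $i\in\mathbb Z$, be independent fair bits, and put
$$U_i=(\sigma_{i-1},\ \sigma_i,\ \eta_i,\ \eta_{i-1}\oplus\sigma_{i-2}\sigma_i).$$
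For $\ell\in\{1,2\}$, define $Y_s(\ell)=(U_{s+1},\dots,U_{s+\ell})$.

The sequence $U$ is stationary. Also $(U_i)_{i\le0}$ is independent of $(U_i)_{i\ge2}$, because the only bit used by both, $\sigma_0$, is masked by $\eta_1$. So both conclusions of Theorem 4.1 hold with $\Theta$ constant. The law of any set of traces factors over its runs of consecutive steps, and depends only on the actions in those runs.

Now play the lengths $(1,\ell,\ell',1)$, and let step 2 end at position $i$. The traces of steps 2 and 3 reveal, respectively,
$$A_\ell=\eta_i,\qquad B_{\ell'}=\eta_i\oplus\sigma_{i-1}\sigma_{i+1}.$$
Let $\mathcal E$ be the event that the second field of $m_1$ and the first field of $m_4$ are both zero. It has probability $1/4$.

On $\mathcal E$, we have $\sigma_{i-1}=0$ if $\ell=1$, and $\sigma_{i+1}=0$ if $\ell'=1$. Thus $A_\ell=B_{\ell'}$ unless $\ell=\ell'=2$. In that remaining case, they differ with conditional probability $1/4$.

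In an exact step model, $\mathcal E$ would be determined by $(u_1,u_4)$. Both $A_1$ and $A_2$ would be functions of $u_2$, and both $B_1$ and $B_2$ would be functions of $u_3$. The first three cases would then give $A_2=B_1=A_1=B_2$ almost surely on $\mathcal E$, contradicting the fourth. ∎
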